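\documentclass[12pt,a4paper]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[margin=2.5cm]{geometry}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\sign}{sign}
\newcommand{\wh}{\widehat}
\newcommand{\HS}{\mathcal S}
\newcommand{\Kmax}{K_{\max}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\bf A Short Consistency Proof for Order Selection in Approximate Functional Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that the information criterion of Otto and Salish consistently selects the numbers of factors and lags of a functional time series.
All candidate models are treated as subspaces of one space of operators, so that a single completion of the square handles overselection and underselection together.
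No individual eigenfunction has to converge, and neither distinct eigenvalues nor summable fourth-order covariances are required.
The original proof uses conditions that do not follow from its stated hypotheses.
We make them explicit, show by counterexamples that the theorem is false without them, and verify those concerning the data for serially independent innovations.
\end{abstract}

\noindent{\it Keywords:} Autocovariance operator, functional time series, information criterion, least squares, order selection

\medskip
\noindent{\it JEL Classification:} C32, C38, C52

\section{Introduction}

The serial dependence of a sequence of curves is often confined to a few directions.
\citet{bathia} showed how to recover these directions from a cumulative autocovariance operator.
Forecasting then requires two integers: the number $K$ of directions and the order $p$ of a vector autoregression (VAR) for the associated scores.
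For principal component scores, \citet{aue} choose both by a final prediction error criterion.
For autocovariance-based scores, \citet{os}, henceforth OS, penalize the mean squared prediction error, and their main result, Theorem~3, states that the selected pair is consistent.

The proof in OS is the only one known to us.
It first derives rates for the individual eigenfunctions.
It then aligns signs, pads coefficient matrices of different sizes, and perturbs an inverse moment matrix to obtain rates for the VAR estimator.
Finally, it splits the prediction errors into eight terms and bounds their cross products.
This takes two preparatory theorems and five lemmas.

We work with the least squares loss directly.
Every candidate predictor is an operator acting on lagged curves, and the loss is a quadratic function of this operator.
We expand it around the true operator compressed to the estimated factor space.
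The gradient at that point is of order $T^{-1/2}$, so no candidate can lower the loss by more than order $T^{-1}$.
A candidate with too few factors has too small a rank, and one with too few lags misses a nonzero block.
Either stays at a fixed distance from the truth and raises the loss by a nonvanishing amount.
The rate of the VAR estimator follows from the same inequality.

The statement in OS needs a correction, because it is false as printed, even for their BIC-type criterion.
Their proof treats two properties of the sample as consequences of the hypotheses, although they are not (Assumption~\ref{as:sample} below).
It also passes from the size of the penalty to the size of its increments, and from the identity to an arbitrary transformation of the loss (condition~\eqref{eq:gap} below).
We prove the theorem under the conditions that the original argument actually uses, and Proposition~\ref{prop:counter} gives a counterexample for each of the four points.
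Proposition~\ref{prop:suff} derives the two sample properties from primitive conditions.
In particular, for i.i.d.\ innovations both criteria recommended by OS are consistent under their printed hypotheses.

The ingredients have a long history.
The separation into underselection and overselection is classical; see \citet{hq}, \citet{sinwhite}, and, for autoregressions with martingale difference errors, \citet{nielsen}.
Comparing a least squares fit with one reference point is the basic inequality of \citet{vdg}.
\citet{nguyen} avoid rotational indeterminacy in classical factor analysis in a similar way, by working with covariance matrices, and they also impose their conditions on penalty increments.
Our bound for the factor space is an elementary case of the $\sin\Theta$ argument of \citet{dk} and \citet{wedin}; under stationarity and mixing, the resulting rate is Theorem~2 of \citet{bathia}.
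The difficulty caused by surplus eigenvectors is studied for large panels by \citet{bc} and \citet{liao}.

Section~\ref{sec:model} sets out the model, Section~\ref{sec:est} states the results, and Section~\ref{sec:conc} concludes.
The complete consistency proof is in Sections~\ref{sec:not}--\ref{sec:L2} of the appendix.
The two propositions are proved afterwards and are not used in it.

Throughout, $H=L^2([a,b])$, and $x\otimes y$ is the operator $w\mapsto\langle y,w\rangle x$.
We write $B^*$ for the adjoint of $B$, and $B\preceq C$ if $C-B$ is positive semi-definite.
Limits and stochastic orders of operators refer to the Hilbert--Schmidt norm $\|\cdot\|_\HS$, and all projections are orthogonal.
For lower bounds, $Z_T=\Omega_P(a_T)$ means that $\lim_{c\downarrow0}\liminf_{T\to\infty}\Pr(Z_T\ge ca_T)=1$.

\section{The Approximate Functional Factor Model}\label{sec:model}

We observe $Y_1,\dots,Y_T$ from the process
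\[
Y_t=\mu+\sum_{l=1}^K F_{l,t}\psi_l+\epsilon_t,\qquad t\in\mathbb Z,
\]
with orthonormal loading functions $\psi_1,\dots,\psi_K$ and centered factors $F_t=(F_{1,t},\dots,F_{K,t})'$.
Let $P$ be the projection onto the factor space $H_F=\Span(\psi_1,\dots,\psi_K)$, let $Q=I-P$, and put
\[
X_t=Y_t-\mu,\qquad \xi_t=PX_t,\qquad e_t=QX_t=Q\epsilon_t .
\]
We identify $H_F$ with $\mathbb R^K$ through the loadings, so a $K\times K$ matrix is also an operator on $H$ that vanishes on $H_F^\perp$.
In the notation of OS, $\xi_t=F_t^*$ and $e_t=\epsilon_t^*$.

\begin{assumption}\label{as:model}\
\begin{itemize}
\item[(a)] $E[\epsilon_t\mid Y_{t-1},Y_{t-2},\dots]=0$ for all $t$.
\item[(b)] For some $q_0\ge1$, the matrix $M=\sum_{\tau=1}^{q_0}\int_a^bM_\tau(s)M_\tau(s)'\,\mathrm ds$ is positive definite, where $M_\tau(s)=\lim_{T\to\infty}T^{-1}\sum_{t=\tau+1}^TE[F_tY_{t-\tau}(s)]$.
\item[(c)] $\xi_t$ is the causal solution of $\xi_t=\sum_{i=1}^pA_i\xi_{t-i}+\eta_t$, where $A_p\ne0$ and $\det(I_K-\sum_iA_iz^i)\neq0$ for $|z|\le1$.
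The $\eta_t$ are martingale differences with respect to their own past, $\sup_tE\|\eta_t\|^4<\infty$, and $T^{-1}\sum_{t=1}^TE[\eta_t\eta_t'\mid\eta_{t-1},\eta_{t-2},\dots]$ converges in probability to a fixed positive definite matrix $\Sigma_\eta$.
\item[(d)] $\sup_{t,s}E[e_t(s)^4]<\infty$ and $\limsup_{T\to\infty}\sup_{s\in[a,b],\,h\ge0}E\|T^{-1/2}\sum_{t=h+1}^T\xi_t\,e_{t-h}(s)\|<\infty$.
\end{itemize}
\end{assumption}

All of this is contained in Assumptions~1--3 of OS.
They further require continuous loadings, a diagonal $M$ with distinct entries, a summability condition on the fourth-order covariances of $\eta_t$, and, in their Theorems~2 and~3, a covariance operator of $Y_t$ with infinite rank.
Our theorems use none of these.

\section{Estimation}\label{sec:est}

\subsection{Estimation of the factor dynamics}

Let $\wh\mu$ be the sample mean, let $\wh X_t=Y_t-\wh\mu$, and define, for $h\ge0$,
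\[
\wh C_h=\frac1T\sum_{t=h+1}^T\wh X_t\otimes\wh X_{t-h},\qquad \wh C_{-h}=\wh C_h^*,\qquad \wh D=\sum_{\tau=1}^{q_0}\wh C_\tau\wh C_\tau^* .
\]
Let $\wh\lambda_1\ge\wh\lambda_2\ge\dots$ be the eigenvalues of $\wh D$, with orthonormal eigenfunctions $\wh\psi_l$ and scores $\wh F_{l,t}=\langle\wh X_t,\wh\psi_l\rangle$.
The projection onto $\Span(\wh\psi_1,\dots,\wh\psi_J)$ is $\wh P_J$, and $\wh P=\wh P_K$.

Fix $\Kmax\ge K$ and $n=p_{\max}\ge p$.
For $1\le J\le\Kmax$ and $1\le m\le n$, OS fit a VAR($m$) to the first $J$ scores by least squares and turn the fitted scores back into curves.
To express this without coordinates, let $x_t=(\wh X_{t-1},\dots,\wh X_{t-n})\in H^n$, and let $\mathcal B(J,m)$ be the linear space of operators $B=[B_1,\dots,B_n]\colon H^n\to H$ such that
\[
B_i=\wh P_JB_i\wh P_J\ \text{ for all }i,\qquad B_i=0\ \text{ for }i>m .
\]
The matrices of the $B_i$ in the basis $\wh\psi_1,\dots,\wh\psi_J$ are the VAR coefficients, and the component of $\wh X_t-Bx_t$ orthogonal to this basis does not depend on $B$.
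The mean squared error of OS is therefore
\begin{equation}\label{eq:mse}
MSE_T(J,m)=\min_{B\in\mathcal B(J,m)}\frac1{T-m}\sum_{t=m+1}^T\|\wh X_t-Bx_t\|^2 .
\end{equation}
Let $\wh B_{J,m}$ be a minimizer.
Its target is $A=[A_1,\dots,A_n]$, where $A_i=0$ for $i>p$.

Let $\wh v$ be the smallest eigenvalue of the sample covariance matrix of the surplus scores $(\wh F_{K+1,t},\dots,\wh F_{\Kmax,t})'$, with $\wh v=1$ if $\Kmax=K$.

\begin{assumption}\label{as:sample}\
\begin{itemize}
\item[(a)] $T^{-1}\sum_{t=h+1}^T\xi_t\otimes e_{t-h}=O_P(T^{-1/2})$ for each $h\ge0$.
\item[(b)] $\wh v=\Omega_P(1)$.
\end{itemize}
\end{assumption}

Both parts are used by OS.
In the proof of their Theorem~1(b), part~(a) is inferred from Assumption~\ref{as:model}(d), a step that is valid if the norm in that assumption is squared.
In their Appendix~A.1, a uniform version of part~(b) is inferred from the infinite rank of the covariance operator.
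We return to both in Section~\ref{sec:guide}.

\begin{theorem}\label{thm:fit}
Let Assumptions~\ref{as:model} and~\ref{as:sample} hold.
\begin{itemize}
\item[(a)] If $J\ge K$ and $m\ge p$, then $\wh B_{J,m}-A=O_P(T^{-1/2})$ and $MSE_T(J,m)-MSE_T(K,p)=O_P(T^{-1})$.
\item[(b)] Otherwise, $\|\wh B_{J,m}-A\|_\HS\ge\delta$ for a constant $\delta>0$, and $MSE_T(J,m)-MSE_T(K,p)=\Omega_P(1)$.
\end{itemize}
Moreover, every $MSE_T(J,m)$ is both $O_P(1)$ and $\Omega_P(1)$.
\end{theorem}

The statements about $\wh B_{J,m}$ are the operator form of Theorem~2 of OS.

\subsection{Estimation of the numbers of factors and lags}

Let $f$ be continuous and strictly increasing on $(0,\infty)$, and let $(\wh K,\wh p)$ minimize
\[
\mathrm{CR}_T(J,m)=f\big(MSE_T(J,m)\big)+g_T(J,m)
\]
over $1\le J\le\Kmax$ and $1\le m\le n$.
For a compact interval $\mathcal I\subset(0,\infty)$ of positive length, put $\omega_{\mathcal I}(u)=\max\{|f(x)-f(y)|:x,y\in\mathcal I,\ |x-y|\le u\}$.

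\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:model} and~\ref{as:sample} hold, and let $g_T(J,m)\to0$ for all $(J,m)$.
Suppose that, for every $\mathcal I$ and every $(J,m)\ne(K,p)$ with $J\ge K$ and $m\ge p$,
\begin{equation}\label{eq:gap}
\frac{g_T(J,m)-g_T(K,p)}{\omega_{\mathcal I}(1/T)}\to\infty .
\end{equation}
Then $\Pr(\wh K=K,\ \wh p=p)\to1$ as $T\to\infty$.
\end{theorem}

For locally Lipschitz $f$, condition~\eqref{eq:gap} reads $T\{g_T(J,m)-g_T(K,p)\}\to\infty$.
If, in addition, $g_T$ is a function of $T$ times a positive, strictly increasing function of $(J,m)$, it follows from the condition $Tg_T(J,m)\to\infty$ of OS.
This covers their BIC and HQC criteria, which take $f=\log$ with $g_T=Jm\log(T)/T$ and $g_T=2Jm\log(\log T)/T$, respectively.

\subsection{Guidance on the conditions}\label{sec:guide}

Assumption~\ref{as:sample} is automatic for serially independent innovations, which may be heteroskedastic and contemporaneously dependent.

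\begin{proposition}\label{prop:suff}
Let Assumption~\ref{as:model} hold, and let the pairs $(\eta_t,e_t)$ be independent over $t$.
Suppose that $c\Lambda\preceq E[e_t\otimes e_t]\preceq\Lambda$ for all $t$, where $c>0$ and $\Lambda$ is a trace-class operator of rank at least $\Kmax$.
Then Assumption~\ref{as:sample} holds.
\end{proposition}

For i.i.d.\ pairs, the infinite-rank hypothesis of OS allows us to take $\Lambda=E[e_t\otimes e_t]$.
The proposition also admits the finite-rank errors in their simulations, which that hypothesis excludes.
In general, however, neither \eqref{eq:gap} nor either part of Assumption~\ref{as:sample} can be omitted.

\begin{proposition}\label{prop:counter}
Let $K=p=q_0=p_{\max}=1$ and $\Kmax=2$.
In each of the following cases there is a process for which all printed hypotheses of Theorem~3 of OS hold and yet $\Pr(\wh K=2)\to1$:
\begin{itemize}
\item[(a)] Assumption~\ref{as:sample} holds, $f(x)=x$, and $g_T=T^{-1/2}+JmT^{-2}$;
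\item[(b)] Assumption~\ref{as:sample} holds, $f(x)=(x-2)^{1/3}$, and $g_T=Jm\log(T)/T$;
\item[(c)] Assumption~\ref{as:sample}(b) holds and the criterion is BIC or HQC;
\item[(d)] Assumption~\ref{as:sample}(a) holds and the criterion is BIC or HQC.
\end{itemize}
\end{proposition}

\section{Conclusion}\label{sec:conc}

Consistent selection rests on three facts about one quadratic loss.
Its gradient is small at the compressed true operator, its curvature does not vanish, and every model that is too small stays away from the truth.
The factor space enters only through its projection, which is why signs, rotations, and gaps between the positive eigenvalues play no role.
Primitive conditions for Assumption~\ref{as:sample}(b) under general conditional heteroskedasticity are a natural subject for further work.

\appendix
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

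\section{Technical Appendix}

\subsection{Notations and Definitions}\label{sec:not}

By Assumption~\ref{as:model}(c), $\xi_t=\sum_{k\ge0}\Theta_k\eta_{t-k}$ with $\sum_k\|\Theta_k\|_\HS<\infty$.
Together with Assumption~\ref{as:model}(d), this gives $\sup_tE\|X_t\|^4<\infty$.
Let $\Gamma_h=\sum_{k\ge0}\Theta_{k+h}\Sigma_\eta\Theta_k^*$ for $h\ge0$, and let $\Gamma_{-h}=\Gamma_h^*$.
These are the autocovariances of the stationary VAR with coefficients $A_i$ and innovation covariance $\Sigma_\eta$.
The block matrix $(\Gamma_{j-i})_{i,j=1}^n$ has smallest eigenvalue $\gamma>0$ on $H_F^n$.
Indeed, a linear combination of lags of that VAR whose most recent nonzero weight is $w$ has variance at least $w'\Sigma_\eta w$.

Martingale differences in a Hilbert space are orthogonal.
If their second moments are bounded, an average of $T$ of them thus has $L^2$ norm $O(T^{-1/2})$.
We call this the \emph{martingale bound}.
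Applied to $e_t$ and to each $\eta_{t-k}$, it yields $\wh\mu-\mu=O_P(T^{-1/2})$.
Hence, for fixed $i,j\ge0$,
\begin{equation}\label{eq:shift}
\frac1T\sum_{t=1}^TX_{t-i}\otimes X_{t-j}=\wh C_{j-i}+O_P(T^{-1})=O_P(1),
\end{equation}
and the same holds with $\wh X$ in place of $X$ or with a fixed number of summands removed.
Applied to $\eta_{t-k}\otimes\eta_{t-l}$, less its conditional mean if $k=l$, the martingale bound yields
\begin{equation}\label{eq:eta}
\frac1T\sum_{t=1}^T\eta_{t-k}\otimes\eta_{t-l}\to1_{\{k=l\}}\Sigma_\eta
\end{equation}
in probability.
The convergence also holds in $L^1$, because the averages are bounded in $L^2$.

Our reference operator, the common loss, and the residual cross moment are
\begin{gather*}
B^0=[\wh PA_1\wh P,\dots,\wh PA_n\wh P]\in\mathcal B(K,p),\\
L(B)=\frac1T\sum_{t=n+1}^T\|\wh X_t-Bx_t\|^2,\qquad
R=\frac1T\sum_{t=n+1}^T(\wh X_t-B^0x_t)\otimes x_t .
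\end{gather*}
The curvature $\kappa$ is the minimum of $T^{-1}\sum_{t=n+1}^T\langle x_t,w\rangle^2$ over unit vectors $w=(w_1,\dots,w_n)$ with all $w_i\in\Span(\wh\psi_1,\dots,\wh\psi_{\Kmax})$.

\subsection{Auxiliary Lemmas}

The following two lemmas are proved in Sections~\ref{sec:L1} and~\ref{sec:L2}.

\begin{lemma}\label{lem:1}
Under Assumption~\ref{as:model}:
\begin{itemize}
\item[(a)] $P\wh C_hP=\Gamma_h+o_P(1)$ for every $h$, and the range of $A$ is $H_F$;
\item[(b)] $Q\wh C_h$ and $P(\wh C_h-\sum_iA_i\wh C_{h-i})P$ are $O_P(T^{-1/2})$ for every $h\ge1$;
\item[(c)] $\wh P-P=O_P(T^{-1/2})$, and hence $B^0-A=O_P(T^{-1/2})$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:2}
Under Assumptions~\ref{as:model} and~\ref{as:sample}, $R=O_P(T^{-1/2})$ and $\kappa=\Omega_P(1)$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:fit}}

Fix any $(J,m)$ and let $\Delta=\wh B_{J,m}-B^0\in\mathcal B(\Kmax,n)$.
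Since $\|\Delta x_t\|^2=\sum_{l\le\Kmax}\langle x_t,\Delta^*\wh\psi_l\rangle^2$, expanding the loss and completing the square give, whenever $\kappa>0$,
\begin{align*}
L(\wh B_{J,m})-L(B^0)&=\frac1T\sum_{t=n+1}^T\|\Delta x_t\|^2-2\langle R,\Delta\rangle_\HS\\
&\ge\kappa\|\Delta\|_\HS^2-2\|R\|_\HS\|\Delta\|_\HS
\ \ge\ \frac\kappa2\|\Delta\|_\HS^2-\frac2\kappa\|R\|_\HS^2 .
\end{align*}
The objective in \eqref{eq:mse} contains every summand of $L$ and has a smaller denominator, so $MSE_T(J,m)\ge L(\wh B_{J,m})$.
By Lemma~\ref{lem:2},
\begin{equation}\label{eq:key}
MSE_T(J,m)\ \ge\ L(B^0)+\frac\kappa2\|\wh B_{J,m}-B^0\|_\HS^2-O_P(T^{-1}).
\end{equation}

\emph{Part (a).}
Here $B^0\in\mathcal B(J,m)$, and inserting it into \eqref{eq:mse} gives $MSE_T(J,m)\le L(B^0)+O_P(T^{-1})$.
Comparison with \eqref{eq:key} shows that $\wh B_{J,m}-B^0=O_P(T^{-1/2})$ and $MSE_T(J,m)=L(B^0)+O_P(T^{-1})$.
This applies in particular to $(K,p)$, and (a) follows with Lemma~\ref{lem:1}(c).

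\emph{Part (b).}
If $m<p$, the $p$-th block of $\wh B_{J,m}$ is zero, so $\|\wh B_{J,m}-A\|_\HS\ge\|A_p\|_\HS>0$.
If $J<K$, some unit vector $u\in H_F$ is orthogonal to $\wh\psi_1,\dots,\wh\psi_J$.
Then $\wh B_{J,m}^*u=0$, so
\[
\|\wh B_{J,m}-A\|_\HS\ge\|A^*u\|\ge\min_{w\in H_F,\,\|w\|=1}\|A^*w\|>0
\]
by Lemma~\ref{lem:1}(a).
In both cases Lemma~\ref{lem:1}(c) shows that the middle term of \eqref{eq:key} is $\Omega_P(1)$.
As $L(B^0)=MSE_T(K,p)+O_P(T^{-1})$, this proves (b).

Finally, taking $B=0$ in \eqref{eq:mse} gives $MSE_T(J,m)=O_P(1)$.
Since $X_t-\sum_iA_iX_{t-i}=\eta_t+e_t$ with $\eta_t\perp e_t$, Lemma~\ref{lem:1}(c) and \eqref{eq:eta} give $L(B^0)\ge\tr\Sigma_\eta-o_P(1)$.
Thus $MSE_T(J,m)=\Omega_P(1)$ by \eqref{eq:key}.\qed

\subsection{Proof of Theorem \ref{thm:main}}

Fix $\varepsilon>0$.
By Theorem~\ref{thm:fit}, there are an interval $\mathcal I$, an integer $C$, and $c>0$ such that the following holds with probability at least $1-\varepsilon$ for all large $T$.
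Every $MSE_T(J,m)$ lies in $\mathcal I$, and $MSE_T(J,m)-MSE_T(K,p)$ is at least $-C/T$ in case~(a) and at least $c$ in case~(b).
On this event,
\[
\mathrm{CR}_T(J,m)-\mathrm{CR}_T(K,p)\ge g_T(J,m)-g_T(K,p)+
\begin{cases}-C\omega_{\mathcal I}(1/T)&\text{in case (a)},\\ c'&\text{in case (b)},\end{cases}
\]
where $c'=\min_{x\in\mathcal I}\{f(x+c)-f(x)\}>0$.
For $(J,m)\ne(K,p)$, the right-hand side is eventually positive, by \eqref{eq:gap} in case~(a) and by $g_T\to0$ in case~(b).
So $(K,p)$ is the unique minimizer on this event, and $\varepsilon$ was arbitrary.\qed

\subsection{Proof of Lemma \ref{lem:1}}\label{sec:L1}

\emph{Part (a).}
Insert the moving average representation and apply \eqref{eq:eta} term by term, as summability of the $\Theta_k$ permits.
This gives $T^{-1}\sum_t\xi_t\otimes\xi_{t-h}\to\Gamma_h$ in $L^1$, and \eqref{eq:shift} yields the first claim.
By Assumption~\ref{as:model}(a), $E[F_tY_{t-\tau}(s)]=E[\xi_tX_{t-\tau}(s)]$.
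By Assumption~\ref{as:model}(d), the part $e_{t-\tau}$ of $X_{t-\tau}$ contributes nothing to $M_\tau(s)$.
Hence $M_\tau(s)=\Gamma_\tau(\psi_1(s),\dots,\psi_K(s))'$ and $M=\sum_{\tau=1}^{q_0}\Gamma_\tau\Gamma_\tau^*$.
The Yule--Walker equations $\Gamma_\tau=\sum_iA_i\Gamma_{\tau-i}$, $\tau\ge1$, now show that the range of $A$ contains that of $M$, which is $H_F$.

\emph{Part (b).}
By \eqref{eq:shift}, the two operators differ by $O_P(T^{-1})$ from $T^{-1}\sum_te_t\otimes X_{t-h}$ and $T^{-1}\sum_t\eta_t\otimes\xi_{t-h}$.
The martingale bound applies to both, with the filtrations of $Y_t$ and $\eta_t$, respectively.

\emph{Part (c).}
Let $N$ be a projection, possibly random.
From $\wh\lambda_J\wh P_J\preceq\wh D$ we obtain
\begin{equation}\label{eq:sin}
\wh\lambda_J\|N\wh P_J\|_\HS^2\le\tr(N\wh DN)=\sum_{\tau=1}^{q_0}\|N\wh C_\tau\|_\HS^2 .
\end{equation}
If $N$ has rank $J$, and $\lambda_{\min}$ denotes the smallest eigenvalue on its range, the max--min principle gives
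\begin{equation}\label{eq:maxmin}
\wh\lambda_J\ge\lambda_{\min}(N\wh DN)\ge\lambda_{\min}\Big(\sum_{\tau=1}^{q_0}(N\wh C_\tau N)(N\wh C_\tau N)^*\Big).
\end{equation}
Taking $N=P$ in \eqref{eq:maxmin} shows that $\wh\lambda_K\ge\lambda_{\min}(M)-o_P(1)$.
Taking $N=Q$ in \eqref{eq:sin} and using (b) then shows that $\|Q\wh P\|_\HS^2=O_P(T^{-1})$.
Finally, $\|\wh P-P\|_\HS^2=2K-2\tr(P\wh P)=2\|Q\wh P\|_\HS^2$.\qed

\subsection{Proof of Lemma \ref{lem:2}}\label{sec:L2}

Lemma~\ref{lem:1}(b) bounds $Q\wh C_h$ for $h\ge1$, and Assumption~\ref{as:sample}(a) bounds $P\wh C_hQ$ for $h\ge0$.
Taking adjoints, we obtain for every integer $h$
\begin{equation}\label{eq:block}
\wh C_h=P\wh C_hP+1_{\{h=0\}}Q\wh C_0Q+O_P(T^{-1/2}).
\end{equation}
By \eqref{eq:shift} and Lemma~\ref{lem:1}(c), the $j$-th block of $R$ is $\wh C_j-\sum_iA_i\wh C_{j-i}+O_P(T^{-1/2})$.
Since $A_i=PA_iP$, this is $O_P(T^{-1/2})$ by \eqref{eq:block} and Lemma~\ref{lem:1}(b).

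By \eqref{eq:shift}, \eqref{eq:block}, and Lemma~\ref{lem:1}(a), uniformly over the unit vectors $w$ in the definition of $\kappa$,
\begin{align*}
\frac1T\sum_{t=n+1}^T\langle x_t,w\rangle^2
&=\sum_{i,j}\langle w_i,\Gamma_{j-i}w_j\rangle+\sum_i\langle Qw_i,\wh C_0Qw_i\rangle+o_P(1)\\
&\ge\gamma\sum_i\|\wh Pw_i\|^2+\wh v\sum_i\|(I-\wh P)w_i\|^2-o_P(1).
\end{align*}
In the second line we replaced $P$ by $\wh P$, using Lemma~\ref{lem:1}(c), and noted that $(I-\wh P)w_i\in\Span(\wh\psi_{K+1},\dots,\wh\psi_{\Kmax})$.
Therefore $\kappa\ge\min\{\gamma,\wh v\}-o_P(1)$, and Assumption~\ref{as:sample}(b) applies.\qed

\subsection{Proof of Proposition \ref{prop:suff}}

Write the average in Assumption~\ref{as:sample}(a) as $Z_T=\sum_k\Theta_kT^{-1}\sum_t\eta_{t-k}\otimes e_{t-h}$.
For each $k$, the centered summands are martingale differences, so $Z_T-E[Z_T]=O_P(T^{-1/2})$.
Assumption~\ref{as:model}(d) gives $\|E[Z_T]\|_\HS=O(T^{-1/2})$, which proves part~(a).

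For part~(b), let $J=\Kmax>K$.
Let $\theta_1\ge\theta_2\ge\dots$ be the positive eigenvalues of $\Lambda$.
Their eigenfunctions $\phi_j$ lie in $H_F^\perp$, and $e_t$ lies almost surely in the closed span of the $\phi_j$.
Put $z_t=(\langle e_t,\phi_j\rangle)_{j\le J}$.
The matrices $z_tz_{t-1}'$ are centered, uncorrelated, and $1$-dependent, with bounded fourth moments.
Their covariance matrices are Kronecker products with eigenvalues in $[c^2\theta_J^2,\theta_1^2]$.

For centered $1$-dependent variables with bounded fourth moments, $T^{-1/2}$ times the sum is asymptotically normal if its variance has a positive limit \citep{berk}.
By the Cram\'er--Wold device, every subsequence therefore has a further subsequence along which $T^{-1/2}\sum_tz_tz_{t-1}'$ converges in distribution to a Gaussian matrix with a density.
Such a matrix is almost surely nonsingular.
Applying \eqref{eq:maxmin} to $\Span(\phi_1,\dots,\phi_J)$ gives $\wh\lambda_J=\Omega_P(T^{-1})$.

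Let $N_r$ project onto the closed span of $\{\phi_j:j>r\}$.
By independence,
\[
E\Big\|T^{-1/2}\sum_{t=1}^TN_re_t\otimes X_{t-\tau}\Big\|_\HS^2\le\sup_tE\|X_t\|^2\sum_{j>r}\theta_j,\qquad\tau\ge1 .
\]
Given $\varepsilon>0$, equations \eqref{eq:shift} and \eqref{eq:sin} and Lemma~\ref{lem:1}(c) thus provide an $r$ with $\theta_r>0$ such that, with probability at least $1-\varepsilon$ for large $T$,
\[
\wh\lambda_J>0,\qquad\|N_r\wh P_J\|_\HS\le1/2,\qquad\|\wh P-P\|_\HS\le1/2 .
\]
On this event, any unit vector $w\in\Span(\wh\psi_{K+1},\dots,\wh\psi_J)$ lies in the span of the $\wh X_t$ and satisfies $\|Pw\|\le1/2$ and $\|N_rw\|\le1/2$.
Hence $\sum_{j\le r}\langle w,\phi_j\rangle^2\ge1/2$.
Since $Q\wh C_0Q=T^{-1}\sum_tE[e_t\otimes e_t]+o_P(1)$ and $\|Pw\|\le\|\wh P-P\|_\HS=o_P(1)$, we conclude that $\langle w,\wh C_0w\rangle\ge c\theta_r/2-o_P(1)$ uniformly in $w$.
This proves $\wh v=\Omega_P(1)$.\qed

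\subsection{Proof of Proposition \ref{prop:counter}}

\emph{Construction.}
Take $[a,b]=[0,1]$, $\mu=0$, and $\psi_1=\psi\equiv1$.
Let $\eta_t$ and $\zeta_t$ be standard normal and $U$ uniform on $[0,1]$, all independent, and let $F_t=F_{t-1}/2+\eta_t$ be stationary.
Let $d(s)\in[-1/2,1/2)$ equal $s-U$ modulo one, and set
\[
c_t=(1+|t|)^{-1/2},\qquad\phi=\alpha\sign(d)|d|^{-1/5},\qquad\chi_t=\sign(d)1_{\{|d|<c_t/2\}},
\]
where the constant $\alpha>0$ makes $\|\phi\|=1$.
Both curves are orthogonal to $\psi$.
Moreover, $E[\phi(s)^4]$ is finite and constant, $E|\chi_t(s)|=\|\chi_t\|^2=c_t$, and $\langle\chi_t,\phi\rangle$ is a fixed positive multiple of $c_t^{4/5}$.
We use the three designs
\[
\text{(I)}\ \ \epsilon_t=\zeta_t\phi,\qquad
\text{(II)}\ \ \epsilon_t=\zeta_t\phi+\eta_{t+1}\chi_t,\qquad
\text{(III)}\ \ \epsilon_t=c_t(\zeta_t+\eta_{t+1})\phi .
\]

Assumption~\ref{as:model}(a) holds because $(\zeta_t,\eta_{t+1})$ is independent of $(U,Y_{t-1},Y_{t-2},\dots)$.
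In Assumption~\ref{as:model}(d), the terms involving $\zeta_t$ are bounded by orthogonality, and the others by the triangle inequality and $\sum_{t=1}^Tc_t\le2\sqrt T$.
In (I) and (III), the same bounds give Assumption~\ref{as:sample}(a).
We have $M=4/9$, and i.i.d.\ normal $\eta_t$ meet all conditions of OS on the innovations.
The covariance operator of $Y_t$ dominates a positive multiple of $E[\phi\otimes\phi]$, whose eigenvalues are the squared moduli of the Fourier coefficients of $\phi$.
Infinitely many of them are positive because $\phi$ is unbounded.
Thus all hypotheses of OS on the process hold.

We choose the signs of the eigenfunctions as convenient.
By Lemma~\ref{lem:1}(c), $\wh\psi_1=\psi+O_P(T^{-1/2})$.
The one-factor fit therefore has coefficient $\wh a=1/2+O_P(T^{-1/2})$, and its residuals $\wh\eta_t=\wh F_{1,t}-\wh a\wh F_{1,t-1}$ differ from $\eta_t$ by $O_P(T^{-1/2})$ in root mean square.
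Regressing $\wh\eta_t$ and $\wh F_{2,t}$ on $\wh F_{2,t-1}$ shows that
\begin{equation}\label{eq:gain}
G:=MSE_T(1,1)-MSE_T(2,1)\ge(\rho_1^2+\rho_2^2)/\wh v,
\end{equation}
where $\rho_1=T^{-1}\sum_{t=2}^T\wh\eta_t\wh F_{2,t-1}$ and $\rho_2=\langle\wh\psi_2,\wh C_1\wh\psi_2\rangle$.

\emph{The second eigenfunction in (I) and (II).}
The compression of $\wh C_1$ to $\Span(\psi,\phi)$ has the matrix
\[
\begin{pmatrix}2/3+o_P(1)&o_P(1)\\O_P(T^{-1/2})&T^{-1}\sum_t\zeta_t\zeta_{t-1}+o_P(T^{-1/2})\end{pmatrix}.
\]
As $T^{-1/2}\sum_t\zeta_t\zeta_{t-1}$ is asymptotically standard normal, the absolute determinant is $\Omega_P(T^{-1/2})$, and \eqref{eq:maxmin} gives $\wh\lambda_2=\Omega_P(T^{-1})$.
Let $N$ project onto $\Span(\psi,\phi)^\perp$.
In (I), $N\wh C_1=0$.
In (II), orthogonality of martingale differences gives $\|N\wh C_1\|_\HS^2=O_P(T^{-2}\sum_tc_t)=O_P(T^{-3/2})$.
By \eqref{eq:sin} and $\wh\psi_2\perp\wh\psi_1$, the difference $\wh\psi_2-\phi$ is $O_P(T^{-1/2})$ in (I) and $O_P(T^{-1/4})$ in (II).
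In both designs $\wh v=1+o_P(1)$, so Assumption~\ref{as:sample}(b) holds.

\emph{Cases (a) and (b).}
Use (I).
Both $\wh C_1\phi$ and $\wh C_1^*\phi$ are $O_P(T^{-1/2})$, so $\rho_2=\langle\phi,\wh C_1\phi\rangle+O_P(T^{-1})$ and $G=\Omega_P(T^{-1})$.
This dominates the penalty increment $T^{-2}$ in (a).
By the description of the one-factor fit and Theorem~\ref{thm:fit}(a), both mean squared errors are $2+O_P(T^{-1/2})$.
Between them, $(x-2)^{1/3}$ has slope $\Omega_P(T^{1/3})$.
The gain in (b) is thus $\Omega_P(T^{-2/3})$, which dominates $\log(T)/T$.

\emph{Case (c).}
Use (II) and put $\bar\chi=T^{-1}\sum_{t=2}^T\chi_{t-1}$.
Then $T^{-1}\sum_{t=2}^T\eta_tY_{t-1}=\bar\chi+O_P(T^{-1/2})$ and $\|\bar\chi\|=O(T^{-1/4})$, so
\[
\rho_1=\langle\bar\chi,\wh\psi_2\rangle+O_P(T^{-1/2})=\langle\bar\chi,\phi\rangle+O_P(T^{-1/2})=\Omega_P(T^{-2/5}).
\]
By \eqref{eq:gain}, $G=\Omega_P(T^{-4/5})$.
The gain in the logarithm is at least $G/MSE_T(1,1)$, where $MSE_T(1,1)=O_P(1)$, and this dominates the BIC and HQC increments.

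\emph{Case (d).}
Use (III), and put $z_t=c_t(\zeta_t+\eta_{t+1})$ and $b_T=\sqrt{\log T}/T$.
The data lie in $\Span(\psi,\phi)$.
For $T\ge3$, the determinant of $\wh C_1$ on this plane is a nonzero polynomial in $(F_t,z_t)_{t=1}^T$, and this vector has a density.
So $\wh\psi_1$ and $\wh\psi_2$ span the plane almost surely.
Since $\sum_{t=1}^Tc_t^2=O(\log T)$, we have $Q\wh C_1=O_P(b_T)$, and \eqref{eq:sin} shows that $\wh\psi_1-\psi$ and $\wh\psi_2-\phi$ are $O_P(b_T)$.
Consequently $\wh v=O_P(\log(T)/T)$ and
\[
\rho_1=\frac1T\sum_{t=2}^T(F_t-\wh aF_{t-1})z_{t-1}+O_P(b_T)=\frac1T\sum_{t=2}^Tc_{t-1}+O_P(b_T)=\frac{2+o_P(1)}{\sqrt T}.
\]
By \eqref{eq:gain}, $G=\Omega_P(1/\log T)$, and we conclude as in case~(c).\qed

\end{document}
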